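\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{On the Sum-of-Squares Algorithm with Arbitrary Tie-Breaking:
Absolute Ratio $17/8$ and a Logarithmic Additive Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
Csirik, Johnson and Kenyon proved that the Sum of Squares bin packing
algorithm uses fewer than $\frac{25}{9}OPT+2$ bins, however it breaks ties.
We determine how far a bound that is valid for all tie-breaking rules and all
bin capacities can be lowered. The worst case is $2\,OPT+\Theta(\log OPT)$,
so no bound of the form $2\,OPT+O(1)$ holds, and the absolute ratio is exactly
$17/8$. Our examples need large capacities. They work when ties go to the least
recently used bin, and for almost every fixed priority order on bin levels.
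They do not cover the rule that favors the highest level.
\end{abstract}

\section{Introduction}

An instance of bin packing consists of a capacity $B$ and a list $L$ of items,
which must be distributed among as few bins as possible so that no bin
receives a total size of more than $B$. Here $B$ is an integer and the sizes
lie in $\{1,\ldots,B\}$. We write $s(L)$ for the total size of the items and
$OPT(L)$ for the optimal number of bins, so that
$OPT(L)\geq\lceil s(L)/B\rceil$. The {\em level} of a bin is the total size of
its contents, and its {\em gap} is $B$ minus its level.

The {\em Sum of Squares} algorithm (SS) of~\cite{CJK99} works on line. If $n_h$
denotes the current number of bins of level $h$, it puts the next item into a
bin, old or new, for which the resulting value of $\sum_{h=1}^{B-1}n_h^2$ is
smallest. Several bins may qualify, and a tie-breaking rule must then choose
among them. The {\em least-recently-used} rule takes the one that has gone
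longest without receiving an item. A {\em priority rule} is given by one of the
$(B-1)!$ orderings of the levels $1,\ldots,B-1$, and takes a qualifying bin
whose level comes first. Let $SS(L)$ be the number of bins used.

Csirik, Johnson, Kenyon, Orlin, Shor and Weber~\cite{sumsq} showed that SS has
sublinear expected waste on every discrete distribution for which optimal
packings do. They also proved $SS(L)\leq3\lceil s(L)/B\rceil$. Csirik, Johnson
and Kenyon~\cite{CJK05} then obtained
\begin{equation}\label{old}
SS(L)<\frac{25}{9}\cdot\frac{s(L)}{B}+2 .
\end{equation}
Both bounds hold for every tie-breaking rule. The best lower bound that we know
of is an asymptotic ratio of 2, credited in~\cite{CJK05} to~\cite{sumsq}. This
leaves room to hope that $25/9$ can simply be replaced by 2 in~(\ref{old}), or
even that $SS(L)\leq2\,OPT(L)$ for all lists. Our main result refutes both
statements.

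\begin{theorem}\label{thm:lower}
Let ties be broken by the least-recently-used rule.
\begin{enumerate}
\item[\rm(a)] For all sufficiently large $B$, there is a list $L$ with
$OPT(L)=8$ and $SS(L)=17$.
\item[\rm(b)] For every integer $m\geq5$ and all $B$ that are sufficiently
large in terms of $m$, there is a list $L$ with $OPT(L)\leq m$ and
$$SS(L)~>~2m+\frac35\log_5m-15 .$$
\end{enumerate}
Lists as in {\rm(a)}, and as in {\rm(b)} for each fixed $m$, also exist for a
fraction of the priority rules that tends to $1$ as $B\to\infty$.
\end{theorem}

The ratio in (a) is the largest possible, and the logarithmic term in (b) is
within a factor of two of the largest possible.

\begin{theorem}\label{thm:upper}
For every capacity, every tie-breaking rule and every nonempty list $L$,
$$
SS(L)\leq\frac{17}{8}\left\lceil\frac{s(L)}{B}\right\rceil
\quad\hbox{and}\quad
SS(L)<2\cdot\frac{s(L)}{B}+\frac12\log_2OPT(L)+1 .
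$$
\end{theorem}

{\bf Discussion.}
By the two theorems, the coefficient in~(\ref{old}) can be lowered to
$2+\epsilon$ for any $\epsilon>0$, but the least additive constant that then
works for all rules and capacities is $\Theta(\log(1/\epsilon))$ as
$\epsilon\to0$. (For the lower bound, take $m=\lfloor1/\epsilon\rfloor$.)
With ties left arbitrary, SS thus has asymptotic ratio 2 and absolute ratio
$17/8$. For First Fit and Best Fit, in contrast, the two ratios are both
$17/10$~\cite{DS13,DS14}.

The proofs in~\cite{sumsq,CJK05} rest on one property of SS, recalled in
Lemma~\ref{lem:closed} below. We obtain our examples by showing that, under the
rules of Theorem~\ref{thm:lower}, SS can be made to imitate any sequence of
packings that respects this property. For the upper bounds we borrow
from~\cite{CJK05} the idea of charging low bins to high bins in the same
congruence class, at the moments when a small item starts a bin. That paper
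looks at two such moments, and we use all of them.

Theorem~\ref{thm:lower} says nothing about any one particular priority rule.
For the default rule of~\cite{sumsq}, which favors the highest level,
Theorem~\ref{thm:upper} applies, but we do not know whether the logarithmic
term is needed or whether the absolute ratio exceeds 2.

\section{Proof of Theorem~\ref{thm:lower}}

An item of size $s<B$ changes the sum of squares by $2n_s+1$ if it starts a
bin, by $1-2n_{B-s}$ if it fills a bin exactly, and by $2(n_{h+s}-n_h)+2$ if it
joins a bin of level $h<B-s$. Call a packing {\em $s$-closed} if
$n_h\leq n_{h+s}$ for $1\leq h\leq B-s$, where $n_B$ counts the full bins. If
this fails for some $h$, then using a bin of level $h$ does not increase the
sum of squares, whereas starting a bin does. This gives the key lemma of the
earlier papers, with the endpoint $h=B-s$ included.

\begin{lemma}{\rm\cite{sumsq}}\label{lem:closed}
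Just before an item of size $s$ starts a bin, the SS packing is $s$-closed.
\end{lemma}

We turn this condition into a one-player game with tokens on the positions
$1,\ldots,K$. Let $\mu_i$ be the number of tokens at position $i$. The
configuration $\mu$ is {\em $s$-closed} if $\mu_i\leq\mu_{i+s}$ for
$1\leq i\leq K-s$, and {\em $s$-periodic} if equality holds throughout. A
{\em play} begins with no tokens and consists of moves of two kinds.
\begin{itemize}
\item {\em Insert} a token at a position $s$ for which the configuration is
$s$-closed. This move creates a {\em piece} of size $s$.
\item {\em Raise} a token from a position $i<K$ to $i+1$. This move creates a
piece of size 1.
\end{itemize}
The total size of the pieces is the sum of the final positions of the tokens.

\begin{lemma}\label{lem:sim}
Suppose that a play ends with $N$ tokens and that its pieces fit into $m$ bins
of capacity $K$. Under the least-recently-used rule, for all sufficiently large
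$B$, there is a list $L$ with $SS(L)=N$ and $OPT(L)\leq m$. Such a list also
exists for a fraction of the priority rules that tends to $1$ as $B\to\infty$.
\end{lemma}

{\bf Proof.}
Let $M$ be the number of moves, $U=\lfloor B/(K+1)\rfloor+1$ and $R=B-KU$. Then
$B/(K+1)-K\leq R<U$. Call the quotient and remainder of a number on division by
$U$ its {\em coarse part} and its {\em offset}. Fix an integer $d\geq0$ such
that
\begin{equation}\label{room}
(d+M+1)N^2<R .
\end{equation}
The number of such $d$ tends to infinity with $B$.

Each token will correspond to a bin. When move $\tau$ has been imitated, the
bins of the $\mu_i$ tokens at position $i$ will have the levels
\begin{equation}\label{levels}
iU+(d+\tau)N+v,\qquad1\leq v\leq\mu_i .
\end{equation}
Thus all levels will be distinct and will lie in $Z_{d+\tau}$, where
$$Z_e=\{iU+eN+v:\ 1\leq i\leq K,\ 1\leq v\leq N\}.$$
To imitate move $\tau$, we first present an item of size $sU$ if the move is an
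insertion at $s$. Then, for either kind of move, we make a {\em sweep}: for
each bin in turn, we present the one item that brings it to its level
in~(\ref{levels}). The offset of every bin increases in a sweep, so these items
have positive sizes.

The nonzero coarse parts of the items in this list $L$ are exactly the sizes of
the pieces. The offsets of all the items add up to the sum of the final offsets
of the bins, which is less than $R$ by~(\ref{room}). Hence a set of items has
total size less than $B$ if its coarse parts add up to at most $K$, and more
than $B$ otherwise. It follows that $OPT(L)\leq m$ and that no bin can ever be
filled exactly. It remains to see that SS packs $L$ as intended.

Consider the item of size $sU$ for an insertion. No bin has offset 0, so
starting a bin increases the sum of squares by 1. The item fits into the bin of
a token at position $i$ only if $i+s\leq K$. In that case
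$\mu_i\leq\mu_{i+s}$, so by~(\ref{levels}) the resulting level is already
occupied and the increase is 2. Therefore SS starts a bin.

For an item of a sweep, the increase is at least 1 for a new bin. For an old
bin it is 0 or 2, according to whether the resulting level is vacant or
occupied. So the intended bin qualifies, and we need only make it win the tie.
Under the least-recently-used rule we take $d=0$ and sweep the bins in order of
their last use. The intended bin is then always the least recently used of all.

Under a priority rule, call $d$ {\em good} if in the sequence of sets
$$\{U,2U,\ldots,KU\},\ Z_{d+1},\ Z_{d+2},\ \ldots,\ Z_{d+M}$$
every level of each set precedes every level of the next. If $d$ is good, we
sweep the bins in the priority order of their levels. A bin that has been
treated comes after all those that have not, so the intended bin again wins.

Finally, generate a uniformly random priority rule by giving the levels
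independent uniform labels in $[0,1]$, with smaller labels first. The largest
label $\lambda$ on $\{U,\ldots,KU\}$ is almost surely less than 1. Given
$\lambda$, the values $d=0,M,2M,\ldots$ that satisfy~(\ref{room}) are good
independently, each with the same probability $\pi(\lambda)>0$. Neither $\pi$
nor the distribution of $\lambda$ depends on $B$. By dominated convergence, the
probability that no $d$ is good tends to 0. $\square$

\smallskip
Our plays are built from the following operation. Suppose that $\mu$ is
$s$-closed, and would also be $s$-closed with one more token at each of
$s,2s,\ldots,\ell s$. Then we can {\em fill} these positions from the top down:
insert a token at $s$ and raise it to $\ell s$, insert another and raise it to
$(\ell-1)s$, and so on. The configuration is $s$-closed before each of the
insertions.

\begin{lemma}\label{lem:stage}
Let $\mu$ be $s$-periodic with $\mu_s=1$, and let $S$ be a multiple of $s$ with
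$s<S\leq K$. With one insertion at $s$, at most $K/S$ insertions at $S$, and
some raises, we can reach the configuration $\mu'$ that has one more token than
$\mu$ at each position congruent to $s$ mod $S$. Moreover, $\mu'$ is
$S$-periodic and $\mu'_S=1$.
\end{lemma}

{\bf Proof.}
The last sentence is clear. Insert a token at $s$. Let $\ell$ be the largest
integer with $\ell S+s\leq K$, and for $1\leq i\leq\ell$ raise the token at
$iS$ to $iS+s$. The result agrees with $\mu'$ except that the positions
$S,2S,\ldots,\ell S$ are empty. It is therefore $S$-closed, and we fill these
positions. $\square$

\smallskip
{\bf Part (a).}
Let $K=103$. Fill the positions $8,16,\ldots,96$. Apply Lemma~\ref{lem:stage}
with $s=8$ and $S=24$, which adds tokens at $8,32,56,80$. Then insert a token
at 24. There are now 17 tokens, and their positions add up to
$624+176+24=8\cdot103$. The pieces of size greater than 1 are thirteen of size
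8 and four of size 24. They fit into three bins of capacity 103, and the unit
pieces complete a packing into 8 bins. Lemma~\ref{lem:sim} gives a list with
$SS(L)=17$ and $OPT(L)\leq8$. In the notation of its proof we have
$s(L)>824U>7B$, so $OPT(L)=8$.

\smallskip
{\bf Part (b).}
Let $Q=5^J\leq m<5^{J+1}$ and $K=Q-1$. Fill the positions $1,\ldots,K$, and
apply Lemma~\ref{lem:stage} with $(s,S)=(5^j,5^{j+1})$ for $j=0,\ldots,J-2$ in
turn. The configuration is now $(Q/5)$-periodic. As padding, fill the four
multiples of $Q/5$ a total of $y$ times, with $y$ to be chosen below. Finally,
insert a token at $Q/5$.

The first fill and the padding account for $K+4y$ tokens of average position
$Q/2$. The rest of the final configuration consists of $J$ arithmetic
progressions
$$5^j,\ \ 5^j+5^{j+1},\ \ \ldots,\ \ Q-4\cdot5^j\qquad(0\leq j<J).$$
Progression $j$ has $Q/5^{j+1}$ terms, whose average is $Q/2-3\cdot5^j/2$. So
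the number $N$ of tokens and the sum $W$ of their positions are
$$N=\frac{5K}{4}+4y,\qquad W=\frac{NQ}{2}-\frac{3JQ}{10}.$$
For $y=0$ we have $W\leq KQ\leq mK$, and each round of padding adds $2Q$ to
$W$. Take the largest $y$ for which $W\leq mK$. Then $y<m/2$.

The four pieces created by the insertions of one round of padding fit into one
bin of capacity $K$. For each $j<J$ there are at most $K/5^j+1$ other
insertions at $5^j$, and their pieces fit into two bins. This uses at most
$y+2J\leq m$ bins, since $4J\leq5^J\leq m$. All the remaining pieces have size
1, and $W\leq mK$, so $m$ bins suffice. By the choice of $y$ we also have
$W>mK-2Q$, and hence
$$N=\frac{2W}{Q}+\frac{3J}{5}>2m-\frac{2m}{Q}-4+\frac{3J}{5}
>2m+\frac35\log_5m-15 .$$
Lemma~\ref{lem:sim} completes the proof. $\square$

\section{Proof of Theorem~\ref{thm:upper}}

All packings in this section are produced by SS, with ties broken arbitrarily.
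For a packing with $N$ bins, let $x_1\leq\cdots\leq x_N$ be the levels and
$g_1\leq\cdots\leq g_N$ the gaps, and write $a=x_1$. We must bound the
{\em excess} $E=NB-2\sum_ix_i$.

For real $t$, let $F(t)$ be the number of bins with level at most $t$, let
$T(t)$ be the number with gap at most $t$, and put
$$D(t)=F(t)-T(t),\qquad I(u)=\int_0^uD(t)\,dt .$$
We evaluate $D$ only at non-integers, which does not affect the integrals.
Then $D(B-t)=D(t)$, and
\begin{equation}\label{excess}
E=I(B)=2I(B/2).
\end{equation}
As items are packed, $T(t)$ never decreases. The value $D(t)$ can increase only
when an item of size less than $t$ starts a bin, and then only by 1.

\begin{lemma}\label{lem:fold}
In an $s$-closed packing, $D(t)\leq D(t-s)$ for $s<t\leq(B+s)/2$. In
particular, $D(t)\leq D(t\bmod s)$ for $0<t\leq B/2$.
\end{lemma}

{\bf Proof.}
The difference $D(t)-D(t-s)$ is the number of bins with level in $(t-s,t)$
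minus the number with level in $(B-t,B-t+s)$. Each interval contains one level
from each congruence class mod $s$, and $B-t\geq t-s$. $\square$

\begin{lemma}\label{lem:gaps}
If $N\geq2$, then $g_i<ia$ for $1\leq i<N$. Consequently $B<(N-1)a+x_2$, and
$D(t)\leq0$ for $t<x_2$.
\end{lemma}

{\bf Proof.}
Let $Y$ be a bin of level $a$. We show that, ever since $Y$ was started, the
$i$th smallest gap among the other bins has been less than $ia$. Just before
$Y$ was started, the packing was $s$-closed for some $s\leq a$. A bin with gap
$g\geq is$ was therefore accompanied by $i$ bins with the smaller gaps
$g-s,\ldots,g-is$, so the claim held then. Adding an item to an old bin
preserves it.

Suppose that an item of size $\sigma$ later starts a bin, when $Y$ has level
$h\leq a$ and there are $p$ other bins. By Lemma~\ref{lem:closed}, either
$h+\sigma>B$ or one of those bins has level $h+\sigma$. In both cases
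$B-h-\sigma<pa$. So the new gap $B-\sigma$ is less than $(p+1)a$, and the claim
is again preserved.

The two consequences follow from $x_2=B-g_{N-1}$ and from $g_1<a$,
respectively. $\square$

\begin{lemma}\label{lem:log}
If $N\geq3$, then $E/B<\frac12\lceil\log_2(N/2)\rceil$.
\end{lemma}

{\bf Proof.}
Let $\beta$ be the smallest value that $x_2$ has taken since the second bin was
started. By Lemma~\ref{lem:gaps}, $\beta>B/N$, and $D\leq0$ on $(0,\beta)$
throughout this period.

Let $A$ be the continuous function that vanishes on $[0,\beta]$ and has slope
$1+j/2$ on $[2^j\beta,2^{j+1}\beta]$ for each $j\geq0$. Then $A(2u)=2A(u)+u$
for $u\geq\beta$, and so $A(u)/u=j/2$ at $u=2^j\beta$. We need the inequality
\begin{equation}\label{super}
A(u)+A(v)+v\leq A(u+v)\qquad(u\geq\beta,\ 0\leq v\leq u),
\end{equation}
which is an analogue of a known inequality for sums of binary
digits~\cite{McI74}. To prove it, fix $u\in[2^j\beta,2^{j+1}\beta)$ and let
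$v_0=\max(1,2^{j-1})\beta$. The right side minus the left side vanishes at
$v=0$ and at $v=u$. Away from finitely many points, its derivative in $v$ is
$(A'(u+v)-1)-A'(v)$, and the first term lies between $j/2$ and $(j+1)/2$. We
have $A'(v)\leq j/2$ for $v<v_0$ and $A'(v)\geq(j+1)/2$ for $v>v_0$. So the
difference is first nondecreasing and then nonincreasing, which
proves~(\ref{super}).

We now show by induction on time that, once there are two bins,
$I(u)\leq A(u)$ for all $0\leq u\leq B/2$. When the second bin is started, the
two levels add up to more than $B$ by Lemma~\ref{lem:closed}, so $D\leq0$.
Afterwards $I(u)$ can grow only when an item of size $s<u$ starts a bin, and
then by at most $u-s$.

If $s\leq\beta$, Lemma~\ref{lem:fold} shows that $D\leq0$ on $(0,B/2)$ before
this item is packed. After it is packed we have $D\leq1$ there, and still
$D\leq0$ on $(0,\beta)$. Thus $I(u)\leq\max(u-\beta,0)\leq A(u)$.

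If $s>\beta$, write $u=qs+r$ with $q\geq1$ an integer and $0\leq r<s$. By
Lemma~\ref{lem:fold} and the induction hypothesis, the new value of $I(u)$ is
at most
$$qA(s)+A(r)+(q-1)s+r ,$$
which is at most $A(u)$ by $q$ applications of~(\ref{super}).

Finally, let $j=\lceil\log_2(N/2)\rceil\geq1$, so that $B/2<2^j\beta$. Since
$A(u)/u$ is zero up to $\beta$ and strictly increasing from there on,
(\ref{excess}) gives $E/B\leq A(B/2)/(B/2)<j/2$. $\square$

\smallskip
For the exact ratio we need more information about packings with few bins.

\begin{lemma}\label{lem:two}
Let $t<B/2$. If $D(t)\geq2$, then $T(t)\geq3$, $F(t)\geq5$ and $g_4<2t$. If
$D(t)\geq3$, then $N\geq19$.
\end{lemma}

{\bf Proof.}
Let $D(t)\geq j$ with $j\in\{2,3\}$, and let primes refer to the packing just
before $D(t)$ first reached $j$. That packing is $s$-closed for some $s<t$, and
$D'(t)=j-1$. Put $r=t\bmod s$, so that $2r<r+s\leq t$. By
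Lemma~\ref{lem:fold}, $D'(r)\geq j-1$. By closedness, at least $F'(r)$ bins
have their gap in $(r,r+s)$. Hence
$$T(t)\geq T'(t)\geq T'(r)+F'(r)\geq2T'(r)+j-1 .$$

Let $j=2$. Then $a'\leq r$, and there is a second bin, of level $a'+s$. So
$T'(r)\geq1$ by Lemma~\ref{lem:gaps}. Thus $T(t)\geq T'(t)\geq3$ and
$F(t)\geq5$. Also $N'\geq F'(t)+T'(t)\geq7$, so Lemma~\ref{lem:gaps} gives
$g_4\leq g'_4<4r<2t$.

If $j=3$, then $T'(r)\geq3$ by the case just proved. So $T(t)\geq8$ and
$N\geq F(t)+T(t)\geq19$. $\square$

\begin{lemma}\label{lem:small}
If $N\leq15$, then $E<B$.
\end{lemma}

{\bf Proof.}
Suppose not. The excess drops when an item joins an old bin, and changes by
$B-2s$ when an item of size $s$ starts a bin. So just before it first reaches
$B$ or more, the packing is $s$-closed for some $s<B/2$ and satisfies
$$N\leq14,\qquad E\geq2s .$$
We work with this packing from now on, and derive the contradiction $E<2s$.
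Since $E>0$, some level $h$ is less than $B/2$. Level $h+s$ is then occupied
too, so $N\geq2$. Write $B=ks+c$ with $0\leq c<s$, so that $k\geq2$.

By closedness, the bins can be partitioned into {\em chains} with levels
$f,f+s,\ldots,B-g$, where $0\leq g<s$. For a chain of $\ell$ bins,
\begin{equation}\label{chain}
f+g=c+(k+1-\ell)s .
\end{equation}
Hence $\ell\leq k+1$, with equality exactly when $f\leq c$, and $\ell\geq k$ if
$f\leq s$. Call the chain {\em short} if $\ell<k$, and let $q$ be the number of
short chains. A chain contributes $\ell(g-f)$ to $E$, and it contributes
$\min(g,u)-\min(f,u)$ to $I(u)$ for $u\leq s$. We claim that
\begin{equation}\label{main}
E\leq kI(s)+I(c)-(k-1)\sum_{\rm short}\min(g,c),
\end{equation}
and check this one chain at a time. If $f\leq s$, the chain contributes equally
to both sides. If $f>s$ and $\ell=k$, then $g<c$, and it contributes
$k(g-s)+k(g-c)$ on the left and $k(g-s)+(g-c)$ on the right.

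A short chain contributes $\psi(\ell)=\ell\,(2g-c-(k+1-\ell)s)$ on the left.
This is convex in $\ell$, so it suffices to consider
$$\psi(1)=k(g-s)-(k-2)g-c,\qquad\psi(k-1)=(k-1)\bigl(2(g-s)-c\bigr).$$
If $g\geq c$, both are at most $k(g-s)-(k-1)c$, which is the contribution on
the right. If $g<c$, the contribution on the right equals $\psi(1)$, and
$\psi(k-1)-\psi(1)=(k-2)(2g-c-s)\leq0$. This proves~(\ref{main}).

Since $E>0$, (\ref{main}) shows that $D$ is positive somewhere in $(0,s)$. By
Lemma~\ref{lem:two}, $D\leq2$ on this interval. Let $z$ be the measure of the
set of $t\in(0,s)$ with $D(t)=2$. Each bin of level at most $c$ begins a chain
of $k+1\geq3$ bins, so $F(c)\leq4$, and by Lemma~\ref{lem:two} we have $D\leq1$
on $(0,c)$. We next prove the two estimates
\begin{align}
I(c)&\leq c-2a&&\hbox{if }a\leq c,\label{low}\\
E&\leq k(s+c-2a+z)-(k-1)qc&&\hbox{if }a>c.\label{high}
\end{align}

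Let $a\leq c$. Only chains of $k+1$ bins can contribute positively to $D$ on
$(0,c)$. Such a chain does so only on $(f,g)\subseteq(a,c-a)$, which
gives~(\ref{low}) if $c\geq2a$. If $c<2a$, no chain contributes positively, and
the chain of the lowest bin contributes $c-2a$ to $I(c)$.

Let $a>c$. Now every chain contributes $\min(g,c)-c\leq0$ to $I(c)$,
so~(\ref{main}) implies
\begin{equation}\label{middle}
E\leq k\int_c^sD(t)\,dt-(k-1)qc .
\end{equation}
Only chains of $k$ bins can contribute positively to $D$ on $(0,s)$, and only
on $(f,g)\subseteq(a,s+c-a)$. The last interval is therefore nonempty, and the
integral is at most $s+c-2a+z$. This gives~(\ref{high}).

\smallskip
{\bf Case 1: $z=0$.} Then $D\leq1$ on $(0,s)$.

{\bf Subcase 1.1: $x_2>B/8$, or $B/16<a\leq c$.}
Put $w=x_2$ if the first condition holds, and $w=2a$ otherwise. By
Lemma~\ref{lem:gaps} or by~(\ref{low}), respectively,
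$$w>B/8,\qquad I(s)\leq s-w,\qquad I(c)\leq\max(c-w,0).$$
(In the first alternative $x_2<s$, because $D$ is positive somewhere in
$(0,s)$.) We use~(\ref{main}) and the inequality $(y-2)/y\leq y/8$, valid for
all $y>0$. If $c<w$, then $E\leq ks-kw<2s$, since
$(k-2)s\leq(k-2)B/k\leq kB/8$. If $c\geq w$, then
$$E\leq B-(k+1)w<B-\frac{(k+1)B}{8}\leq\frac{2B}{k+1}<2s .$$

Outside Subcase 1.1 we have $x_2\leq B/8$. Lemma~\ref{lem:gaps} then gives
$13a>7B/8$, so $B<15a$, and therefore $a>c$.

{\bf Subcase 1.2: $B<15a$, $a>c$ and $q\geq1$.}
By~(\ref{high}), $E\leq B-2ka$. Since $ks=B-c>B-a$,
$$k(E-2s)<(k-2)B-2(k^2-1)a\leq-(2k-7)(k-4)a\leq0 ,$$
where the last step holds because $k$ is an integer.

{\bf Subcase 1.3: $a>c$ and $q=0$.}
Every chain has $k$ bins and satisfies $f+g=s+c$. If there are $p$ chains, then
$pk\leq14$, and their final gaps are $g_1,\ldots,g_p$. Let $t<s$ satisfy
$D(t)=1$. By Lemma~\ref{lem:gaps}, $t>x_2\geq a$, so $p\geq2$.

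We claim that $t<g_{p-1}$. Otherwise $F(t)=p$ and $T(t)=p-1$. The largest first
level of a chain, $s+c-g_1$, is then less than $t$, and the largest final gap,
$s+c-a$, is greater than $t$. This contradicts $g_1<a$.

So within $(0,s)$, the function $D$ is positive only in $(a,g_{p-1})$. Since
$g_{p-1}<(p-1)a$, we must have $p\geq3$. Using~(\ref{middle}) and $g_{p-1}<s$,
we get
$$E\leq k(g_{p-1}-a)<k\,\frac{p-2}{p-1}\,s\leq2s .$$
The last inequality says that $(k-2)(p-2)\leq2$. This holds for all integers
$k\geq2$ and $p\geq3$ with $pk\leq14$.

\smallskip
{\bf Case 2: $z>0$.}
Let $t<s$ satisfy $D(t)=2$. By Lemma~\ref{lem:two}, $F(t)\geq5$. So five chains
have at least $k$ bins each, which forces $k=2$. Put $t'=B-s-t>0$. If
$t'\geq t$, then $F(t')\geq5$. If $t'<t$, then Lemma~\ref{lem:fold} gives
$D(t')\geq D(B-t)=2$, and again $F(t')\geq5$.

The five lowest bins thus begin five chains whose second bins have levels in
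$(s,B-t)$. These second bins are counted by neither $F(t)$ nor $T(t)$. Hence
$14\geq F(t)+T(t)+5=2T(t)+7$, and with Lemma~\ref{lem:two} this gives $T(t)=3$.
In particular $t<g_4$.

Let $t_0\geq c$ be the infimum of all such $t$. Then $z\leq g_4-t_0$. We have
$g_4\leq2t_0$ by Lemma~\ref{lem:two} and $g_4<4a$ by Lemma~\ref{lem:gaps}.
Consequently
$$z<2a\qquad\hbox{and}\qquad z+c<4a .$$

{\bf Subcase 2.1: $a\leq c$.}
By~(\ref{main}) and~(\ref{low}),
$$E\leq3I(c)+2(s-c+z)\leq2s+c+2z-6a<2s .$$

{\bf Subcase 2.2: $a>c$.}
No chain has more than two bins. The three bins counted by $T(t)$ therefore end
three chains different from the five above. These three chains have at most
$14-10=4$ bins between them, so $q\geq2$. By~(\ref{high}),
$E\leq2(s+c-2a+z)-2c<2s$, and the lemma is proved. $\square$

\smallskip
To finish, let $N=SS(L)$, $m=\lceil s(L)/B\rceil$ and $j=N-2m$, so that
$E/B=N-2s(L)/B\geq j$. The first bound of the theorem says that $m\geq8j$. This
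is trivial for $j\leq0$. If $j=1$, Lemma~\ref{lem:small} gives $2m+1\geq16$, so
$m\geq8$. If $j\geq2$, Lemma~\ref{lem:log} gives $N/2>4^j$, so
$m>4^j-j/2\geq8j-1$.

The second bound follows from Lemma~\ref{lem:small} if $N\leq2$. If $N\geq3$,
then Lemma~\ref{lem:log} and the first bound give
$$N-\frac{2s(L)}{B}<\frac12\log_2N
\leq\frac12\log_2\Bigl(\frac{17}{8}OPT(L)\Bigr)<\frac12\log_2OPT(L)+1 ,$$
as required. $\square$

\end{document}
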